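\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\JS}{D_{\mathrm{JS}}}
\newcommand{\gap}{\overline{\Delta\Lc}}
\newcommand{\absgap}{|\gap|^{\mathrm{avg}}}

\title{A Short Proof of the Task-Similarity Bound\\ for Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner tunes a training algorithm on several tasks and is then judged on a new one. Jose and Simeone bounded the average absolute value of the resulting meta-generalization gap by mutual informations and by divergences that measure task similarity. Their proof derives two-sided estimates for every selection of tasks and then averages them. We prove the same theorem, with the same constants, without this intermediate stage. The sign of the gap depends only on the tasks, so it can be absorbed into the loss at no cost. The average absolute gap is then \emph{equal} to a sum of ordinary expectations, each of which is bounded by integrating $1+x\le e^x$. The proof uses no variational formula, triangle inequality, or concavity of the square root, and it does not need the equal-support conditions of the original argument.
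\end{abstract}

\section{Introduction}

A training algorithm turns the data of one task into a model, and a meta-learner uses the data of $N$ earlier tasks to set the hyperparameter of that algorithm. The loss measured on the earlier tasks need not match the loss on a new one. Jose and Simeone \cite[Theorem III.1]{JS} bounded the difference, averaging first over the data, then taking the absolute value, and finally averaging over the tasks. This order makes their bound sensitive to task similarity. It also shapes their proof, which works inside the absolute value with all tasks fixed. This paper starts from the question: \emph{Can the average absolute gap be bounded directly, as if it were an ordinary expectation?}

It can, because a centered sub-Gaussian loss remains sub-Gaussian when multiplied by a sign that is determined before the data are drawn.

\subsection{Related Work}

Mutual information bounds on the generalization gap are due to Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR}, and their individual-sample form to Bu et al.\ \cite{BZV}. Wu et al.\ \cite{Wu} added a divergence term for mismatched distributions, and Aminian et al.\ \cite{ATR,AMTR} developed the use of an auxiliary distribution. The estimate behind these results is the transportation lemma \cite[Lemma 4.18]{BLM}, usually deduced from the Donsker--Varadhan formula. Our Lemma~\ref{lem} is a conditional version of that estimate, and we claim no novelty for it. Proving such estimates by integrating a pointwise inequality is also classical; see Chu and Raginsky \cite{CR} for a systematic use.

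For meta-learning, the split into within-task and environment-level gaps that we use comes from \cite{JS0,JS}. The proof in \cite{JS} follows the exponential-inequality method of Hellstr\"om and Durisi \cite{HD}, and the topic is surveyed in \cite[Sec.~4.3.2]{survey}. The single-step derivations in \cite{CSM,HD2,Wen} concern the signed average gap and other information measures. We know of no published proof of the general theorem other than the original.

Removing an absolute value by a sign is part of the monitor technique of Bassily et al.\ \cite{Bassily}. Xu and Raginsky \cite[Theorem 4]{XR} use it with a sign that depends on the data, which adds $\log 2$ to the mutual information. Here the sign depends only on the tasks, and nothing is added.

\subsection{Main Contributions}

We give a self-contained proof of \cite[Theorem III.1]{JS} that consists of one identity and one integrated inequality. Table~\ref{tab} compares it with the original proof and with the shortest proof we can assemble from the standard tools. The latter fixes the tasks, splits the gap by the triangle inequality, applies the estimates of \cite{XR,Wu} to each piece, and averages by Jensen's inequality. All three proofs use the same decomposition and a change of measure. The saving over the assembled proof, which is smaller than the saving over the original, is that the fixed-task stage and the two inequalities surrounding it disappear.

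\begin{table}[h]
\centering
\caption{Steps used to prove Theorem~\ref{thm}}\label{tab}
\begin{tabular}{l|c|c|c}
 & Original \cite{JS} & Assembled from \cite{XR,Wu} & This paper\\ \hline
Bound with all tasks fixed & yes & yes & no\\
Triangle inequality & yes & yes & no\\
Concavity of the square root & yes & yes & no\\
Basic estimate & Jensen, on three exponential inequalities & Donsker--Varadhan & $1+x\le e^x$\\
Exponential parameter & five optimizations & discriminant & one substitution\\
Equal-support conditions & three & none & none
\end{tabular}
\end{table}

\section{Problem Definition}

This section recalls the setting of \cite{JS}. Spaces are standard Borel, functions and kernels are measurable, and logarithms are natural.

\subsection{Base-Learner}

A task $\tau$ has a data distribution $P_{Z|\tau}$, and its training set $S=(Z_1,\dots,Z_m)$ has law $P_{S|\tau}=P_{Z|\tau}^{\otimes m}$. The base-learner is a kernel $P_{W|S,U}$ that produces a model $W$ from $S$ and a hyperparameter $U$. For a loss $l(w,z)\ge0$, the population and training losses are
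\[
L_g(w|\tau)=\E_{P_{Z|\tau}}[l(w,Z)],\qquad
L_t(w|S)=\frac1m\sum_{j=1}^m l(w,Z_j).
\]

\subsection{Meta-Learner}

As in Baxter's model \cite{Baxter}, the meta-test task $T$ and the meta-training tasks $T_1,\dots,T_N$ are independent with law $P_T$. Write $\Theta=(T,T_{1:N})$. The meta-learner is a kernel $P_{U|S_{1:N}}$ acting on the data sets of the meta-training tasks. An expectation without subscript refers to the joint law
\begin{equation}\label{eq:law}
P_\Theta\,\Bigl(\prod_{i=1}^N P_{S_i|T_i}\Bigr)\,P_{U|S_{1:N}}\,P_{S|T}\,P_{W|S,U},
\end{equation}
so $S$, $Z_j$ and $W$ belong to the meta-test task. The per-task training loss of a hyperparameter is $\bar L_t(u|s)=\E_{P_{W|s,u}}[L_t(W|s)]$. The meta-population and meta-training losses are
\[
\Lc_g(u|\tau)=\E_{P_{S|\tau}}\E_{P_{W|S,u}}[L_g(W|\tau)],\qquad
\Lc_t(u|S_{1:N})=\frac1N\sum_{i=1}^N\bar L_t(u|S_i).
\]

\subsection{Meta-Generalization Gap}

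The gap for given tasks, and its average absolute value, are
\[
\gap(\Theta)=\E\bigl[\Lc_g(U|T)-\Lc_t(U|S_{1:N})\,\big|\,\Theta\bigr],\qquad
\absgap=\E\,|\gap(\Theta)|.
\]

\subsection{Measures of Task Relatedness}

Let $\KL$ be the Kullback--Leibler divergence, and let $\JS(p\|q)=\frac12\KL(p\|\frac{p+q}2)+\frac12\KL(q\|\frac{p+q}2)$ be the Jensen--Shannon divergence.

\begin{definition}
The task environment is \emph{$\epsilon$-KL related} if $\E[\KL(P_{S|T}\|P_{S|T'})]\le\epsilon$ for independent $T,T'\sim P_T$. It is \emph{$\epsilon$-JS related} if this holds with $\JS$ in place of $\KL$.
\end{definition}

\section{Main Results}

We now state the theorem and explain the idea of the proof. A random variable $V$ is \emph{$v$-sub-Gaussian} if it has a finite mean and $\E[e^{\lambda(V-\E V)}]\le e^{v\lambda^2/2}$ for all real $\lambda$.

\begin{assumption}\label{ass}
For each $i$ and each $\theta=(\tau,\tau_{1:N})$, let $R_{i,\theta}$ be an auxiliary distribution on data sets of size $m$. For all $i,\theta,w,u$:
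\begin{itemize}
\item[(a)] $l(w,Z)$ is $\delta_\tau^2$-sub-Gaussian under $Z\sim P_{Z|\tau}$;
\item[(b)] $\bar L_t(u|S)$ is $\sigma^2$-sub-Gaussian under $S\sim R_{i,\theta}$.
\end{itemize}
\end{assumption}

\subsection{Bound on the Average Meta-Generalization Gap}

Denote the average divergences from the auxiliary distributions by
\[
C_i=\E[\KL(P_{S|T}\|R_{i,\Theta})],\qquad
D_i=\E[\KL(P_{S_i|T_i}\|R_{i,\Theta})].
\]
A square root containing an infinite information term is read as $+\infty$.

\begin{theorem}[Jose and Simeone \cite{JS}]\label{thm}
Assumption~\ref{ass} implies
\begin{equation}\label{eq:main}
\absgap\le\frac1N\sum_{i=1}^N\Bigl(\sqrt{2\sigma^2C_i}
+\sqrt{2\sigma^2\bigl(I(U;S_i|T_{1:N})+D_i\bigr)}\Bigr)+B,
\end{equation}
where
\[
B=\frac1m\sum_{j=1}^m\int\sqrt{2\delta_\tau^2\,I(W;Z_j|T=\tau,T_{1:N})}\;P_T(d\tau).
\]
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix~\ref{app}.
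\end{IEEEproof}

The three square roots come from three centered losses: the training loss on the meta-test data, the training loss on the $i$th meta-training set, and the loss on the $j$th meta-test sample. We multiply all of them by the same sign, that of $\gap(\Theta)$. Their expectations then add up to $\absgap$ exactly, with weights $1/N$ and $1/m$. To bound each one, we compare the true law with a law under which only the data are redrawn. The tasks, and hence the sign, are left alone.

The proof applies to any joint law $P_\Theta$ of the tasks. For a point mass it gives the fixed-task bound \cite[Lemma A.1]{JS}, so that result is recovered as a special case.

\subsection{Bounds for $\epsilon$-KL and $\epsilon$-JS Related Task Environments}

The two corollaries of \cite{JS} follow as they do there.

\begin{corollary}
If the environment is $\epsilon$-KL related and Assumption~\ref{ass} holds for $R_{i,\Theta}=P_{S|T}$, then
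\[
\absgap\le\frac1N\sum_{i=1}^N\sqrt{2\sigma^2\bigl(I(U;S_i|T_{1:N})+\epsilon\bigr)}+B.
\]
\end{corollary}
\begin{IEEEproof}
In \eqref{eq:main} we have $C_i=0$ and $D_i\le\epsilon$.
\end{IEEEproof}

\begin{corollary}\label{cor:js}
If the environment is $\epsilon$-JS related and Assumption~\ref{ass} holds for $R_{i,\Theta}=\frac12(P_{S|T}+P_{S_i|T_i})$, then
\[
\absgap\le\frac2N\sum_{i=1}^N\sqrt{\sigma^2\bigl(I(U;S_i|T_{1:N})+2\epsilon\bigr)}+B.
\]
\end{corollary}
\begin{IEEEproof}
Use $\sqrt{2a}+\sqrt{2b}\le2\sqrt{a+b}$ in \eqref{eq:main}, together with $C_i+D_i\le2\epsilon$.
\end{IEEEproof}

\section{Examples}

Two small examples illustrate the sign and the absence of support conditions. In both, $m=1$, the tasks are uniform on $\{-1,1\}$, and $Z\in\{0,1\}$ has mean $(1+\gamma\tau)/2$ under task $\tau$, where $0<\gamma\le1$. The learners are constant and $l(w,z)=z$. The mutual informations therefore vanish, and Hoeffding's lemma gives $\sigma^2=\delta_\tau^2=1/4$.

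\subsection{Two Biased Coins}

Here $\gap(\Theta)=\frac\gamma2\bigl(T-\frac1N\sum_iT_i\bigr)$, which has mean zero. Its sign can be taken to be $T$, so $\absgap=\E[T\,\gap(\Theta)]=\gamma/2$. Multiplying by the sign thus prevents the cancellation between tasks while leaving an ordinary expectation.

\subsection{Tasks with Disjoint Supports}

For $\gamma=1$ the environment is $\frac12\log2$-JS related, and Corollary~\ref{cor:js} bounds the true value $1/2$ by $\sqrt{\log2}$. When $T\ne T_i$, the mixture $R_{i,\Theta}$ has a larger support than $P_{S|T}$. The appendix of \cite{JS} assumes that these supports are equal; the proof below covers this case as written.

\appendices
\section{Proof of Theorem~\ref{thm}}\label{app}

We state the one estimate needed, deduce the theorem, and then prove the estimate.

\begin{lemma}\label{lem}
Let $(\Theta,X,Y)$ have any joint law, let $R_\theta$ be a probability kernel, and let $F=f(\Theta,X,Y)$, where, for some $v\ge0$,
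\begin{equation}\label{eq:sg}
\int e^{\lambda f(\theta,x,y)}R_\theta(dy)\le e^{v\lambda^2/2}
\qquad\text{for all $\theta$, $x$ and real $\lambda$.}
\end{equation}
Suppose that $K=I(X;Y|\Theta)+\E[\KL(P_{Y|\Theta}\|R_\Theta)]$ is finite. Then $F$ is integrable, and $\E[\xi F]\le\sqrt{2vK}$ for every sign $\xi=\xi(\Theta)\in\{-1,1\}$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
We may assume that the right side of \eqref{eq:main} is finite. Put $r_i=\int\bar L_t(U|s)\,R_{i,\Theta}(ds)$. By Assumption~\ref{ass}, the lemma applies to each row below, the last one given $T=\tau$ for almost every $\tau$:
\[
\begin{array}{l|c|c|c|l}
F & (X,Y) & R_\theta & v & K\\ \hline
A_i=\bar L_t(U|S)-r_i & (U,S) & R_{i,\theta} & \sigma^2 & C_i\\
A_i'=r_i-\bar L_t(U|S_i) & (U,S_i) & R_{i,\theta} & \sigma^2 & I(U;S_i|T_{1:N})+D_i\\
G_j=L_g(W|T)-l(W,Z_j) & (W,Z_j) & P_{Z|\tau} & \delta_\tau^2 & I(W;Z_j|T=\tau,T_{1:N})
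\end{array}
\]
The values of $K$ follow from \eqref{eq:law}: given $\Theta$, the variables $U$ and $S$ are independent, the law of $(U,S_i)$ depends only on $T_{1:N}$, and $Z_j$ has law $P_{Z|T}$. Adding the rows gives
\[
\frac1N\sum_i(A_i+A_i')+\frac1m\sum_jG_j
=L_g(W|T)-\Lc_t(U|S_{1:N})+\bigl[\bar L_t(U|S)-L_t(W|S)\bigr].
\]
The bracket vanishes on averaging over $W$, so this sum has conditional mean $\gap(\Theta)$ given $\Theta$. Multiply by the sign $\xi$ of $\gap(\Theta)$, taken to be $1$ at zero, and average:
\[
\absgap=\frac1N\sum_i\bigl(\E[\xi A_i]+\E[\xi A_i']\bigr)
+\frac1m\sum_j\int\E[\xi G_j\,|\,T=\tau]\,P_T(d\tau).
\]
The lemma bounds each term by the corresponding term of \eqref{eq:main}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem}]
Take $v>0$; the case $v=0$ follows by letting $v\downarrow0$. Let $Q=P_{\Theta X}R_\Theta$ be the law under which $Y$ is redrawn from $R_\Theta$. Since $K$ is finite, the true law has the $Q$-density
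\[
\rho=\frac{dP_{XY|\Theta}}{d(P_{X|\Theta}P_{Y|\Theta})}\cdot\frac{dP_{Y|\Theta}}{dR_\Theta},
\qquad\text{with}\qquad \E[\log\rho]=K.
\]
Under the true law $\rho>0$ almost surely, and $1+x\le e^x$ gives
\begin{equation}\label{eq:key}
1+\lambda\xi F-\frac{v\lambda^2}2-\log\rho\;\le\;\frac1\rho\,e^{\lambda\xi F-v\lambda^2/2}.
\end{equation}
The right side has mean at most $\E_Q[e^{\lambda\xi F-v\lambda^2/2}]\le1$, by \eqref{eq:sg} with $\lambda\xi(\theta)$ in place of $\lambda$. Hence $F$ is integrable, by \eqref{eq:key} with $\lambda=\pm1$. Now take expectations in \eqref{eq:key} with $\lambda=\E[\xi F]/v$. The result is $(\E[\xi F])^2/(2v)\le K$.
\end{IEEEproof}

\end{document}
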